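\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\title{Distribution-Free Kernel Feature Selection\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel feature selection seeks $m$ out of $d$ covariates on which a kernel machine predicts the response well. Exhaustive search takes time about $d^m$. We show that the exponent is governed by the norm of the predictor and need not depend on $m$. Suppose that the response follows a function of norm at most $B$ for a Gaussian, Laplace or similar product kernel, with unknown features, unknown bandwidths and noise of constant variance. For every distribution of the covariates, we find a predictor with excess risk $\delta$ in time $d^{\operatorname{polylog}(B/\delta)}$, using a number of features that does not depend on $d$. If each relevant feature is individually needed, we recover the optimal subset exactly. The proof shows that some axis-parallel box on $O(\log^3(B/\delta))$ features always has a nonnegligible covariance with the response or its square. An exponent of order $\log B$ is necessary for statistical query algorithms.
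\end{abstract}

\section{Introduction}

A kernel machine is easy to train once its features and bandwidths have been chosen. If the regression function has norm $B$ in the corresponding reproducing kernel Hilbert space (RKHS), ridge regression reaches excess risk $\delta$ from $\operatorname{poly}(B/\delta)$ samples, under any distribution of the covariates. The difficulty lies in making the choice. Chen et al.~\cite{ccm} formulated it as minimizing the trace of a conditional covariance operator over sets of $m$ features, and proved that the global minimizer is consistent. Finding that minimizer by enumeration requires examining $\binom dm$ sets.

Faster methods fall roughly into two groups. The first group optimizes continuous feature weights~\cite{ccm,weston}. Ruan et al.~\cite{taming,compositional} proved that stationary points for the Laplace kernel recover main effects and hierarchical interactions, under independence assumptions on the covariates. Zhu et al.~\cite{irkm} analyzed a reweighting scheme for Gaussian or uniform binary covariates. The second group grows a model greedily~\cite{foci,bach,kfoci}. Its guarantees assume, for example, that a single feature improves every insufficient set, or that the candidate components are weakly correlated. For functions of $m$ uniform bits, algebraic methods reduce the exponent $m$ by a constant factor~\cite{mos,valiant}.

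For arbitrary distributions, the standard tool is polynomial approximation~\cite{kkms}. It works well when the bandwidth is comparable to the diameter of the data. For narrow kernels it needs degree of order $\sqrt m$, because a narrow kernel on binary data is essentially a conjunction~\cite{ns}. To our knowledge, no earlier method has an exponent independent of $m$ for general bandwidths and distributions.

In this paper, we give such a method. With $L=\log(B/\delta)$, its running time is
\[
d^{O(L^3)}(2m)^{O(L^6)},
\]
and its sample size is logarithmic in $d$. For fixed norm and accuracy the time is polynomial, even when $m=d$. The covariates may be unbounded and arbitrarily dependent, and no hierarchy among interactions is assumed. The result covers regression with additive noise and large-margin classification with random label flips. We also show that the exponent cannot be smaller than logarithmic in $B$ for statistical query algorithms.

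Our main contribution is a structural statement, Theorem~\ref{thm:box}. For the Kronecker delta kernel, it reduces to the halving argument behind decision tree rank~\cite{eh} and partial identification~\cite{wy}. A related fact is that mixtures of $s$ subcubes are determined by moments of order $O(\log s)$~\cite{cm}. In those settings, fixing a coordinate eliminates components exactly. For smooth kernels the elimination is only approximate, and most of our work goes into controlling what survives. The algorithm that exploits the theorem is a known form of boosting, namely multicalibration of two moments~\cite{globus,hkrr,jung,mm}.

\section{Formulating the problem}

We observe independent copies of a pair $(X,Y)$ with $X\in\R^d$ and $Y\in[-1,1]$. Throughout, $B\ge1$, $0<\delta\le1/2$ and $L=\log(B/\delta)$. All constants in $O(\cdot)$ are absolute.

\subsection{The selection criterion}

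For a set $\U\subseteq[d]$ of features, let
\[
\Q(\U)=\E\var(Y\mid X_\U).
\]
This is the smallest squared error attainable from $X_\U$. It equals the trace of the conditional covariance operator for a characteristic kernel on $X_\U$ and the linear kernel on $Y$~\cite{ccm,fbj}. The problem posed in~\cite{ccm} is
\begin{equation}\label{eq:ccm}
\min_{|\U|=m}\Q(\U).
\end{equation}

\subsection{The model}

A \emph{base kernel} is a measurable positive semidefinite kernel $k:\R\times\R\to[0,1]$ such that $k(a,a)=1$ and every set $\{a:k(a,b)\ge t\}$ is an interval. Gaussian, Laplace and Mat\'ern kernels of any bandwidth qualify, as does the Kronecker delta. A \emph{product kernel} on $\T\subseteq[d]$ has the form
\[
K(x,x')=\prod_{i\in\T}k_i(x_i,x_i'),
\]
where the base kernels $k_i$ may differ. This includes every feature-weighted Gaussian kernel in the relaxation of~\cite{ccm}.

\begin{assumption}\label{ass}
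There are a set $\T$ of at most $m$ features, a product kernel $K$ on $\T$, a function $f$ of norm at most $B$ in its RKHS, and a nondecreasing $1$-Lipschitz function $u$, such that
\begin{equation}\label{eq:noise}
\E\bigl[(Y-u(f(X)))^2\mid X\bigr]\le\sigma^2\quad\text{almost surely}.
\end{equation}
Moreover, either (i) $u(t)=c+t$ for a constant $c$, or (ii) $\E[Y\mid X]=u(f(X))$.
\end{assumption}

None of $\T,K,f,u,\sigma$ is known to the algorithm. The assumption is preserved by conditioning on any event of positive probability determined by $X$. Our goal is risk $\sigma^2+\delta$, a benchmark analogous to the one used for halfspaces with Massart noise~\cite{dgt}. There are two main examples.

\paragraph{Regression.} Let $Y=f^*(X_\T)+\xi$, where $\E[\xi\mid X]=0$ and $\var(\xi\mid X)=\sigma_0^2$. If $|f^*-c-f|\le\zeta$ almost surely, then case (i) holds with $\sigma^2=\sigma_0^2+\zeta^2$. For the Gaussian kernel, every continuous $f^*$ on a compact set has such an approximation for each $\zeta>0$, with some finite $B$.

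\paragraph{Classification.} Suppose that $|c+f(X)|\ge1$ almost surely. Let $Y$ be the sign of $c+f(X)$, flipped independently with probability $\nu<1/2$. This is the model of a kernel support vector machine with margin $1/B$. Case (ii) holds with $u(t)=(1-2\nu)\max\{-1,\min\{1,c+t\}\}$, and $\sigma^2=4\nu(1-\nu)$ is the Bayes risk for the squared loss.

\section{Covariances with boxes}

A \emph{box of order at most $q$} is an intersection of at most $q$ \emph{interval conditions} $\{x:x_i\in I\}$. The next theorem says that whenever a constant predictor misses the benchmark, a box of low order reveals this.

\begin{theorem}[Few features reveal the dependence]\label{thm:box}
There is an absolute constant $C$ for which the following holds with $q=\lceil CL^3\rceil$. If Assumption~\ref{ass} holds and $\var(Y)\ge\sigma^2+\delta$, then some box $R$ of order at most $q$, on features in $\T$, satisfies
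\[
\max\bigl\{|\cov(Y,\one_R(X))|,\ |\cov(Y^2,\one_R(X))|\bigr\}\ge(2m)^{-q}.
\]
\end{theorem}

All proofs are in the appendix. The following special case has a short proof and gives the optimal order.

\begin{proposition}\label{prop:binary}
Suppose in addition that $X\in\{0,1\}^d$ and $k_i(0,1)\le1/2$ for all $i\in\T$. Then the box can be taken of order $O(L)$, with covariance at least $(\delta/2m)^{O(L)}$ in absolute value.
\end{proposition}

In this case, fixing a feature to the better of its two values shrinks the norm of $f$ by a constant factor. In general, each feature may contribute very little to the kernel while their joint contribution is large. Fixing a few features then leaves the norm almost unchanged.

The general proof therefore localizes the distribution instead. The region where $f$ is not small is covered by $\operatorname{poly}(B/\delta)$ balls in the metric of the kernel. We show that conditions on $O(L^3)$ features concentrate any measure on this region near one point, with light tails. If no box is correlated with $Y$ or $Y^2$, the same conditions concentrate the whole law of $X$. Under the conditional law, the kernel is close to a polynomial of degree $O(L)$ in its factors, and this polynomial yields the box.

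\section{Proposed method}

We use the response features $\psi(Y)=(Y,Y^2)$ and minimize
\[
\mathcal L(h)=\E\|\psi(Y)-h(X)\|^2
\]
by local search over functions $h:\R^d\to\R^2$. If $h$ depends only on $X_\U$, then $\mathcal L(h)$ bounds the trace of the conditional covariance of $\psi(Y)$ given $X_\U$ from above.

Let $q$ be given by Theorem~\ref{thm:box} with $\delta/2$ in place of $\delta$, and set
\[
\alpha=(2m)^{-q},\qquad g=\alpha/4,\qquad \tau=g^5,\qquad \Gamma=(g\mathbb Z\cap[-1,1])^2 .
\]
By enlarging $C$, we may assume $\alpha\le\delta/100$. The function $h$ takes values in the grid $\Gamma$. A \emph{move} $(v,R,v')$ consists of $v,v'\in\Gamma$ and a box $R$ of order at most $q$. It changes the value of $h$ to $v'$ on $\{h=v\}\cap R$. Starting from $h=0$, we repeat the following for at most $2/\tau+1$ rounds.
\begin{enumerate}
\item Draw $n_0$ fresh samples, and find the move that most decreases the empirical value of $\mathcal L$.
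\item If the decrease is at least $2\tau$, make the move. Otherwise stop.
\end{enumerate}
The output is the set $\U$ of features appearing in the chosen boxes, together with the first coordinate $h_1$ of $h$. The procedure never evaluates a kernel, which is why it adapts to all product kernels at once.

\begin{theorem}[Quasi-polynomial feature selection]\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\beta\le1/2$. For a suitable $n_0$, the procedure uses
\[
n=(2m)^{O(L^3)}\log(d/\beta)\ \text{ samples}\qquad\text{and}\qquad (dn)^{O(L^3)}\ \text{ arithmetic operations}.
\]
It selects $|\U|\le(2m)^{O(L^3)}$ features, and with probability at least $1-\beta$,
\[
\Q(\U)\le\E(Y-h_1(X))^2\le\sigma^2+\delta .
\]
\end{theorem}

The set $\U$ may be larger than $\T$. When no feature of $\T$ can be replaced by the remaining covariates, we recover $\T$ itself.

\begin{corollary}[Exact recovery]\label{cor:exact}
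Let Assumption~\ref{ass} hold. Suppose that, for a known $\kappa\in(0,1]$,
\[
\sigma^2\le\Q([d])+\kappa/8\qquad\text{and}\qquad \Q([d]\setminus\{i\})\ge\Q([d])+\kappa\quad\text{for all } i\in\T.
\]
Then $\T$ can be found with probability at least $1-\beta$, within the sample and time bounds of Theorem~\ref{thm:main} for $L=\log(8B/\kappa)$. If $|\T|=m$, it is the unique solution of~\eqref{eq:ccm}.
\end{corollary}

For instance, suppose the regression function is $c+\sum_{j=1}^s a_jK(\cdot,z_j)$ with $|a_j|\le1$, and the noise has constant variance. We can take $B=s$, whatever the centers and bandwidths. If $s$ and $1/\kappa$ are polynomial in $m$, the corollary solves~\eqref{eq:ccm} in time $d^{\operatorname{polylog}m}$.

\section{Computational limits}

Three aspects of these results cannot be removed: the growth of the exponent with $B$, the allowance for extra features in Theorem~\ref{thm:main}, and the pointwise form of~\eqref{eq:noise} in Theorem~\ref{thm:box}. Each follows from a classical lower bound.

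\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\ell\ge1$ and let $d$ be large. There is a family of instances of Assumption~\ref{ass} with a Gaussian kernel, $m=\ell$, $B=2^\ell$ and $\sigma=0$, in which every box of order less than $\ell$ is independent of $Y$. A statistical query algorithm that reaches risk $1/4$ on this family needs $d^{\Omega(\ell)}$ queries or tolerance $d^{-\Omega(\ell)}$.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds at most $m$ features with $\Q(\U)<1/10$ under Assumption~\ref{ass}, even when $B=1$ and $\sigma=0$.
\item[(c)] If~\eqref{eq:noise} is weakened to $\E(Y-c-f(X))^2\le\sigma^2$, then Theorem~\ref{thm:box} requires boxes of order $\Omega(\sqrt m)$, even when $B=1$ and $\delta=1/12$.
\end{enumerate}
\end{proposition}

On binary data our procedure is a statistical query algorithm. With the order and covariance from Proposition~\ref{prop:binary}, it runs in time $(d/\delta)^{O(L)}$ for fixed $\beta$. The instances in part (a) satisfy the hypotheses of that proposition, so in that setting the optimal exponent at fixed accuracy is $\Theta(\log B)$.

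\section{Conclusion}

We showed that not knowing the features and bandwidths of a product kernel machine costs only quasi-polynomial time, under any distribution of the covariates. The exponent of the dimension is polylogarithmic in the ratio of norm to accuracy, however many features are relevant. The constants in our proof are very large, and we do not claim that the procedure is practical. We leave open the best order in Theorem~\ref{thm:box}, which lies between $L$ and $L^3$. We also leave open whether the Bayes risk can be reached at this cost when the noise variance varies with $X$. In that case our benchmark is the largest conditional variance.

\appendix
\section{Appendix}

We first prove two lemmas about measures on a union of balls, and then the results of the main text in order.

\subsection{Localizing a measure}

Fix a product kernel on $\T$ with $|\T|\le m$, and a number $\lambda\ge1$. Define
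\[
\rho_i(x,x')^2=\frac{1-k_i(x_i,x_i')}{\lambda},\qquad \rho(x,x')^2=\sum_{i\in\T}\rho_i(x,x')^2 .
\]
The quantity $2(1-k_i)$ is a squared distance in the RKHS of $k_i$. Hence $\rho_i$ and $\rho$ satisfy the triangle inequality. Also $\rho\le\sqrt m$, and each set $\{x:\rho_i(x,z)\le t\}$ is an interval condition. The \emph{ball at $z$} means $\{x:\rho(x,z)\le1\}$. We write $|\mu|$ for the total mass of a measure $\mu$.

The first lemma keeps one of two distant balls while suppressing half of all the balls. It samples coordinates at random, as in locality-sensitive hashing~\cite{im}.

\begin{lemma}\label{lem:cut}
Let $\A$ be a set of at most $s$ points. For each $z\in\A$, let $b_z\ge0$ be a weight and let $\mu_z$ be a finite measure on the ball at $z$. Suppose $z_0,z_1\in\A$ satisfy $\rho(z_0,z_1)\ge\Delta\ge2^{12}$, and let $t\ge8\log(4s)$ be an integer. Then there are a set $\Omega\subseteq\R^d$, determined by $t$ interval conditions on features in $\T$, and a set $\F\subseteq\A$ carrying at least half of the total weight, such that
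\begin{align*}
\mu_z(\Omega)&\ge|\mu_z|/2 &&\text{for at least one } z\in\{z_0,z_1\},\\
\mu_z(\Omega)&\le\Delta^{-t/16}|\mu_z| &&\text{for all } z\in\F .
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta_i=\rho_i(z_0,z_1)$, and draw $i\in\T$ with probability proportional to $\Delta_i^2$. For $a\in\{0,1\}$, let $\F_a$ consist of those $z\in\A$ for which $\rho_i(z,z_a)\ge\Delta_i/2$ with probability at least $1/2$. By the triangle inequality, $\F_0\cup\F_1=\A$. After exchanging $z_0$ and $z_1$ if necessary, $\F=\F_0$ carries at least half of the weight.

Draw $t$ independent indices from this distribution, and call them trials. A point $x$ \emph{passes} a trial $i$ if $\rho_i(x,z_0)\le\Delta_i/4$. Let $\Omega$ be the set of points that fail at most $t/8$ trials. For $x$ in the ball at $z$, call a trial $i$ \emph{noisy} for $(x,z)$ if $\rho_i(x,z)\ge\Delta_i/4$. A trial is noisy with probability
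\begin{equation}\label{eq:noisy}
\frac{\sum_{i\text{ noisy}}\Delta_i^2}{\rho(z_0,z_1)^2}\le\frac{16\rho(x,z)^2}{\Delta^2}\le\frac{16}{\Delta^2}.
\end{equation}

If $x$ is in the ball at $z_0$, every failed trial is noisy for $(x,z_0)$. By Markov's inequality, $x\notin\Omega$ with probability at most $128/\Delta^2\le1/8$. Integrating over $x$ and applying Markov's inequality again shows that $\mu_{z_0}(\Omega)\ge|\mu_{z_0}|/2$, except with probability at most $1/4$.

Now fix $z\in\F$. By Hoeffding's inequality, at least $t/4$ trials satisfy $\rho_i(z,z_0)\ge\Delta_i/2$, except with probability at most $e^{-t/8}\le1/(4s)$. When this holds, any $x\in\Omega$ in the ball at $z$ passes at least $t/8$ of these trials. Each of them is noisy for $(x,z)$, by the triangle inequality. By~\eqref{eq:noisy}, a fixed $x$ in the ball has at least $t/8$ noisy trials with probability at most
\[
2^t(16/\Delta^2)^{t/8}=(2^{12}/\Delta^2)^{t/8}\le\Delta^{-t/8}.
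\]
So, except with a further probability of at most $1/(4s)$, such points have $\mu_z$-measure at most $4s\Delta^{-t/8}|\mu_z|$. This is at most $\Delta^{-t/16}|\mu_z|$, because $4s\le e^{t/8}\le\Delta^{t/16}$.

The exceptional probabilities sum to at most $1/4+2s/(4s)<1$. Hence some choice of trials has all the required properties.
\end{proof}

The second lemma iterates this step. A suppressed ball can regain importance when we later condition on a rare event, and its distance from the others can be as large as $\sqrt m$. We handle both issues by working from large scales to small ones, with a potential that counts the balls according to their remaining mass.

\begin{lemma}\label{lem:local}
Let $\mu$ be a nonzero finite measure on a union of at most $e^\lambda$ balls. Let $r\ge\lambda$ and $N=2^{16}r\lambda^2$. There are a point $z^*$ and a set $\Omega$, determined by at most $N$ interval conditions on features in $\T$, such that
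\[
\mu(\Omega)\ge(2m)^{-N}|\mu|\qquad\text{and}\qquad\int_\Omega\rho(x,z^*)^r\,d\mu(x)\le2^{16r}\mu(\Omega).
\]
\end{lemma}

\begin{proof}
Write $\mu=\sum_z\mu_z$, where $z$ ranges over the centers and $\mu_z$ is carried by the ball at $z$. Define scales $D_j$ and exponents $\gamma_j>0$ by
\[
D_0=2^{12},\qquad D_j=D_{j-1}^{16\lambda},\qquad D_j^{\,r\gamma_j}=2^{1/16}.
\]
Let $J$ be the least index with $D_J\ge\sqrt m$. Then $D_J\le\max\{2^{12},m^{8\lambda}\}\le(2m)^{12\lambda}$.

We maintain a set $\Omega$, an index $j$, and a set $\A$ of centers of diameter at most $2D_j$. Initially $\Omega=\R^d$, $j=J$, and $\A$ contains all the centers. At any time, let $z_0\in\A$ maximize $\mu_z(\Omega)$, and put
\[
M=\mu_{z_0}(\Omega),\qquad b_z=\bigl(\mu_z(\Omega)/M\bigr)^{\gamma_j},\qquad\Psi=\sum_{z\in\A}b_z .
\]
Thus $1\le\Psi\le e^\lambda$. While $j\ge1$, we take one of the following two steps.

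\emph{Cutting step.} Suppose some $z_1\in\A$ has $\rho(z_0,z_1)>D_{j-1}$ and $\mu_{z_1}(\Omega)\ge D_j^{-3r}M$. Apply Lemma~\ref{lem:cut} to the restrictions of the measures $\mu_z$ to $\Omega$, with weights $b_z$, $\Delta=D_{j-1}$ and $t=\lceil2^{13}r\lambda\rceil$. Intersect $\Omega$ with the resulting set. The new maximum mass $M'$ satisfies
\begin{equation}\label{eq:loss}
M'\ge\tfrac12D_j^{-3r}M\ge D_j^{-4r}M .
\end{equation}
No mass increases, and the masses in $\F$ are multiplied by at most $D_{j-1}^{-t/16}\le D_j^{-32r}$. Since $D_j^{4r\gamma_j}=2^{1/4}$ and $D_j^{-32r\gamma_j}=1/4$, the new potential is at most
\[
2^{1/4}\Bigl(\sum_{z\in\A\setminus\F}b_z+\frac14\sum_{z\in\F}b_z\Bigr)\le2^{1/4}\cdot\frac58\,\Psi\le\frac34\,\Psi .
\]

\emph{Shrinking step.} If there is no such $z_1$, remove from $\A$ every center at distance more than $D_{j-1}$ from $z_0$, and decrease $j$ by one. The diameter condition is preserved and $M$ is unchanged. The potential does not increase, since $\gamma_{j-1}>\gamma_j$ and the ratios $\mu_z(\Omega)/M$ are at most one.

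There are at most $\lambda/\log(4/3)\le4\lambda$ cutting steps in total, so the process reaches $j=0$. Let $\Omega$, $z^*$ and $M^*$ denote the final values of $\Omega$, $z_0$ and $M$. The set $\Omega$ is determined by at most $4\lambda t\le N$ conditions. Initially $M\ge e^{-\lambda}|\mu|$, so~\eqref{eq:loss} gives
\[
\mu(\Omega)\ge M^*\ge e^{-\lambda}D_J^{-16r\lambda}|\mu|\ge(2m)^{-N}|\mu| .
\]

It remains to bound the moment. Consider a center $z$ removed in the step from $j$ to $j-1$, when the maximum mass was $M$. All later cuts have index at most $j-1$, so~\eqref{eq:loss} gives $M^*\ge D_{j-1}^{-16r\lambda}M=D_j^{-r}M$. Therefore
\[
\mu_z(\Omega)\le D_j^{-3r}M\le D_j^{-2r}M^* .
\]
Both $z$ and $z^*$ belonged to $\A$ before that step, so the ball at $z$ lies within distance $3D_j$ of $z^*$. The contribution of $\mu_z$ to the integral is thus at most $(3/D_j)^rM^*\le M^*$. A center that is never removed contributes at most $(3D_0)^rM^*$. Summing over at most $e^\lambda\le e^r$ centers bounds the integral by $(3eD_0)^rM^*\le2^{16r}\mu(\Omega)$.
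\end{proof}

\subsection{Proof of Theorem~\ref{thm:box}}

Since $\var(Y)\le1$, we have $\sigma\le1$. Set
\[
\eta=\delta/6,\qquad\lambda=\log(2B^2/\eta^2),\qquad p=\lceil2^{39}\lambda\rceil,\qquad N=2^{17}p\lambda^2 .
\]
Then $1\le\lambda=O(L)$, so we can choose $C$ with $q\ge3N+3p$. Let $\alpha=(2m)^{-q}$. Suppose, for a contradiction, that both covariances are at most $\alpha$ in absolute value for every box of order at most $q$ on $\T$.

\paragraph{Tests.} Call $w$ a \emph{$(t,W)$-test} if it is a uniform limit of finite sums $\sum_j a_j\one_{R_j}$, where $\sum_j|a_j|\le W$ and each $R_j$ is a box of order at most $t$ on $\T$. For $t\le q$, every such test satisfies
\begin{equation}\label{eq:test}
|\cov(Y,w(X))|\le\alpha W,\qquad|\cov(Y^2,w(X))|\le\alpha W .
\end{equation}
The product of a $(t,W)$-test and a $(t',W')$-test is a $(t+t',WW')$-test. The indicator of a set determined by $t$ interval conditions is a $(t,4^t)$-test: it is a sum of at most $2^t$ products of $t$ indicators of conditions or their complements. Since $k_i=\int_0^1\one\{k_i\ge a\}\,da$, the function $x\mapsto1-k_i(x_i,x'_i)$ is a $(1,2)$-test for each $x'$. Consequently
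\[
Z(x,x')=\sum_{i\in\T}\bigl(1-k_i(x_i,x_i')\bigr)=\lambda\rho(x,x')^2
\]
is a $(1,2m)$-test as a function of $x$.

\paragraph{Covering the region where $f$ is large.} Let $G=\{x:|f(x)|\ge\eta\}$. We use a standard near-orthogonality argument, which also appears in the study of product quantum states~\cite{bakshi}. Suppose $z_1,\dots,z_s\in G$ have pairwise distances greater than one. For $a\ne b$ we have $0\le K(z_a,z_b)\le e^{-Z(z_a,z_b)}\le e^{-\lambda}$. By the reproducing property and the Cauchy--Schwarz inequality,
\[
s^2\eta^2\le B^2\Bigl\|\sum_{a=1}^s\operatorname{sign}(f(z_a))K(\cdot,z_a)\Bigr\|^2\le B^2(s+s^2e^{-\lambda})=B^2s+\frac{s^2\eta^2}{2}.
\]
Hence $s\le e^\lambda$. Taking a maximal such family shows that at most $e^\lambda$ balls cover $G$.

\paragraph{Comparing the law of $X$ with its restriction to $G$.} Let $y_0$ be the point of $[-1,1]$ nearest to $u(0)$, and let $V=(Y-y_0)^2$. Then $V\le4$ and $\E V\ge\var(Y)\ge\sigma^2+\delta$. Outside $G$ we have $|u(f(X))-u(0)|\le\eta$, so~\eqref{eq:noise} gives
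\[
\E[V\mid X]\le\E[(Y-u(0))^2\mid X]\le(\sigma+\eta)^2\le\sigma^2+\delta/2 .
\]
Thus $\E[V\mid X]-\E V\le-\delta/2+4\cdot\one_G(X)$ almost surely. For a nonnegative $(q,W)$-test $w$, it follows from~\eqref{eq:test} that
\[
-3\alpha W\le\cov(V,w)\le-\frac\delta2\,\E w+4\,\E[w\one_G],
\]
and hence
\begin{equation}\label{eq:dom}
\E w\le\frac8\delta\bigl(\E[w\one_G]+\alpha W\bigr).
\end{equation}
For $w=1$ the covariance is zero, which gives $P(X\in G)\ge\delta/8$.

\paragraph{Localizing the law of $X$.} Apply Lemma~\ref{lem:local} with $r=2p$ to the restriction of the law of $X$ to $G$. We obtain $\Omega$ and $z^*$ such that, with $\pi=P(X\in\Omega)$,
\begin{equation}\label{eq:omega}
\pi\ge\frac\delta8(2m)^{-N},\qquad \E\bigl[\one_\Omega\one_G\,Z(X,z^*)^p\bigr]\le(2^{32}\lambda)^p\pi .
\end{equation}
The product of $\one_\Omega$ with any $(p,(2m)^p)$-test is a $(q,W)$-test for $W=4^N(2m)^p$. Since $8/\delta\le2^p$ and $q\ge3N+3p$, we have
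\begin{equation}\label{eq:small}
\alpha W\le2^{-p}\pi .
\end{equation}
We use the subscript $\Omega$ for moments conditional on $X\in\Omega$. Applying~\eqref{eq:dom} to $w=\one_\Omega Z(\cdot,z^*)^p$, and using~\eqref{eq:omega} and~\eqref{eq:small}, gives
\[
\E_\Omega Z(X,z^*)^p\le2^p\bigl((2^{32}\lambda)^p+1\bigr)\le(2^{34}\lambda)^p .
\]
Let $(X',Y')$ be an independent copy of $(X,Y)$ under the conditional law. We have $Z(X,X')\le2Z(X,z^*)+2Z(X',z^*)$. Minkowski's inequality and the bound $p!\ge(p/e)^p$ now yield
\begin{equation}\label{eq:tail}
\frac{\E_\Omega Z(X,X')^p}{p!}\le\Bigl(\frac{2^{36}e\lambda}{p}\Bigr)^p\le2^{-p}.
\end{equation}

\paragraph{Truncating the kernel.} Let $S_j(x,x')$ be the $j$th elementary symmetric polynomial in the numbers $1-k_i(x_i,x_i')$, $i\in\T$. Put $\Pi=\sum_{j<p}(-1)^jS_j$. The Bonferroni inequalities, applied to independent events with these probabilities, give
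\[
|K-\Pi|\le S_p\le Z^p/p! .
\]
For each $x'$, the function $\Pi(\cdot,x')$ is a $(p,(2m)^p)$-test, because $\sum_{j<p}(2m)^j\le(2m)^p$. Let $\bar Y=Y-\E Y$, centered at the unconditional mean, so that $|\bar Y|\le2$. By~\eqref{eq:test} and~\eqref{eq:small},
\begin{equation}\label{eq:three}
|\E_\Omega[\bar Y\,\Pi(X,x')]|\le2^{-p},\qquad|\E_\Omega\bar Y|\le2^{-p},\qquad|\E_\Omega Y^2-\E Y^2|\le2^{-p}.
\end{equation}
The first of these bounds and~\eqref{eq:tail} imply
\[
\E_\Omega[\bar Y\bar Y'K(X,X')]\le2\cdot2^{-p}+4\cdot2^{-p}.
\]
The left side is the squared norm of the functional $\phi\mapsto\E_\Omega[\bar Y\phi(X)]$ on the RKHS. Since $f$ has norm at most $B$, and hence $|f|\le B$, we obtain
\begin{equation}\label{eq:covsmall}
\cov_\Omega(Y,f)=\E_\Omega[\bar Yf]-\E_\Omega\bar Y\,\E_\Omega f\le\sqrt6\,B2^{-p/2}+B2^{-p}\le4B2^{-p/2}.
\end{equation}

\paragraph{The contradiction.} Assumption~\ref{ass} implies
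\begin{equation}\label{eq:varcov}
\var_\Omega(Y)\le\sigma^2+2\cov_\Omega(Y,f).
\end{equation}
In case (i), this follows by expanding $\var_\Omega(Y-f)\le\sigma^2$. In case (ii), we have $\var_\Omega(Y)\le\sigma^2+\var_\Omega(u(f))$. The inequality $(u(a)-u(b))^2\le(u(a)-u(b))(a-b)$, applied to two independent copies of $f(X)$, then gives
\[
0\le\var_\Omega(u(f))\le\cov_\Omega(u(f),f)=\cov_\Omega(Y,f).
\]

On the other hand,~\eqref{eq:three} gives $\var_\Omega(Y)\ge\var(Y)-3\cdot2^{-p}\ge\sigma^2+\delta-3\cdot2^{-p}$. Combining this with~\eqref{eq:covsmall} and~\eqref{eq:varcov} yields $\delta\le11B2^{-p/2}$. This is false, because $2^{p/2}\ge e^\lambda=72B^2/\delta^2$. \qed

\subsection{Proof of Proposition~\ref{prop:binary}}

Write $f(x)=\langle\theta,\bigotimes_{i\in\T}\phi_i(x_i)\rangle$, where $\|\theta\|\le B$ and $\phi_i$ is the feature map of $k_i$. Fixing $x_i=b$ replaces $\theta$ by its contraction $\theta_b$ with $\phi_i(b)$. The Gram matrix of $\phi_i(0)$ and $\phi_i(1)$ has largest eigenvalue at most $3/2$. Hence $\|\theta_0\|^2+\|\theta_1\|^2\le\frac32\|\theta\|^2$, and one choice of $b$ multiplies the squared norm by at most $3/4$.

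Start with $R=\R^d$. Suppose that the current norm exceeds $\delta/6$, and that some unfixed feature in $\T$ takes each value with probability at least $\delta/(8m)$ given $R$. Fix that feature to the value with the smaller norm, and repeat. This ends after $t=O(L)$ steps, with $P(X\in R)\ge(\delta/8m)^t$.

If the final norm is at most $\delta/6$, then $|f|\le\delta/6$ on $R$, so $\var(Y\mid R)\le(\sigma+\delta/6)^2\le\sigma^2+\delta/2$. Otherwise $X_\T$ equals a single pattern with conditional probability at least $1-\delta/8$. Predicting $Y$ by the value of $u(f)$ at that pattern, clipped to $[-1,1]$, again gives $\var(Y\mid R)\le\sigma^2+\delta/2$.

Conditioning on $R$ thus lowers the variance by at least $\delta/2$. It therefore changes the mean of $Y$ or of $Y^2$ by at least $\delta/6$. Multiplying by $P(X\in R)$ gives the covariance bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

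\paragraph{Estimation and cost.} Fix the current function $h$. The decrease caused by a move $(v,R,v')$ is the mean of
\[
\one\{h(X)=v\}\,\one_R(X)\bigl(\|\psi(Y)-v\|^2-\|\psi(Y)-v'\|^2\bigr),
\]
which is at most $8$ in absolute value. Boxes of order at most $q$ cut out at most $(d(n_0+1)^2)^q$ subsets of $n_0$ points, and $|\Gamma|\le9/g^2$. By symmetrization, the finite class lemma and the bounded differences inequality, with probability at least $1-\beta'$ every empirical decrease is within
\[
O\Biggl(\sqrt{\frac{q\log(2dn_0)+\log(|\Gamma|/\beta')}{n_0}}\Biggr)
\]
of its expectation. Take $\beta'=\beta/(2/\tau+1)$. Then some $n_0=(2m)^{O(q)}\log(d/\beta)$ makes this error at most $\tau$ in every round, with probability at least $1-\beta$. We work on that event.

Each accepted move decreases $\mathcal L$ by at least $\tau$, and $\mathcal L(0)\le2$. So at most $2/\tau$ moves are accepted, the procedure ends through its stopping rule, and $|\U|\le2q/\tau$. The best empirical move is found by enumerating intervals with endpoints in the sample, at cost $(dn)^{O(q)}$. This proves the bounds on samples, time and features.

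\paragraph{Accuracy.} At termination, no move decreases $\mathcal L$ by more than $3\tau$. Fix $v\in\Gamma$, a box $R$ of order at most $q$, a coordinate $j\in\{1,2\}$ and a sign. Let $A=\{h=v\}\cap R$. The move that shifts $v_j$ by $\pm g$ gives
\[
\pm2g\,\E[(\psi_j(Y)-v_j)\one_A(X)]-g^2P(X\in A)\le3\tau .
\]
If the shift leaves $\Gamma$, then $\pm(\psi_j(Y)-v_j)\le0$ and the inequality holds trivially.

Call $v$ \emph{heavy} if $P(h(X)=v)\ge3\tau/g^2$. For heavy $v$, dividing by $2gP(h(X)=v)$ gives
\[
\bigl|\E[(\psi_j(Y)-v_j)\one_R(X)\mid h(X)=v]\bigr|\le g .
\]
Taking $R=\R^d$ shows that $v_j$ is within $g$ of the conditional mean of $\psi_j(Y)$. Hence every conditional covariance of $\psi_j(Y)$ with such a box is at most $2g<\alpha$ in absolute value.

The law of $(X,Y)$ given $h(X)=v$ satisfies Assumption~\ref{ass}. Theorem~\ref{thm:box} therefore gives $\var(Y\mid h(X)=v)<\sigma^2+\delta/2$. The values that are not heavy have total probability at most $3\tau|\Gamma|/g^2\le27g$, and the squared error is always at most $4$. Since $g\le\delta/400$,
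\[
\E(Y-h_1(X))^2\le\sigma^2+\delta/2+g^2+108g\le\sigma^2+\delta .
\]
Finally, $h_1$ depends only on $X_\U$, so its risk is at least $\Q(\U)$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Run the procedure with $\delta=\kappa/8$ and failure probability $\beta/(2d+2)$, once on all features and once with each feature $i$ deleted. The runs may share their data. Let $\mathcal E_0$ and $\mathcal E_i$ be the risks of the resulting predictors.

Deleting a feature outside $\T$ preserves Assumption~\ref{ass}. So with probability at least $1-\beta/2$, the risks $\mathcal E_0$ and $\mathcal E_i$ for $i\notin\T$ all lie between $\Q([d])$ and $\Q([d])+\kappa/4$. For $i\in\T$, we always have $\mathcal E_i\ge\Q([d])+\kappa$.

By Hoeffding's inequality, $O(\kappa^{-2}\log(d/\beta))$ fresh samples give estimates $\hat{\mathcal E}_i$ of all these risks to within $\kappa/10$, with probability at least $1-\beta/2$. On both events,
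\[
\T=\{i:\hat{\mathcal E}_i-\hat{\mathcal E}_0>\kappa/2\}.
\]
For uniqueness, note that $\Q(\T)\le\sigma^2\le\Q([d])+\kappa/8$. Any set that omits a feature of $\T$ has $\Q\ge\Q([d])+\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

(a) Let $X$ be uniform on $\{0,1\}^d$, and let $Y=\prod_{i\in\T}(-1)^{X_i}$ with $|\T|=\ell$. Choose the Gaussian bandwidth so that $k_i(0,1)=1/2$. The vector of labels on $\{0,1\}^\T$ has squared length $2^\ell$ and is an eigenvector of the Gram matrix with eigenvalue $2^{-\ell}$. Its minimum-norm interpolant therefore has norm $2^\ell$. Any set of fewer than $\ell$ features is independent of $Y$.

The $H=\binom d\ell$ possible targets are pairwise orthogonal. Blum et al.~\cite{blum} proved that learning $H$ pairwise orthogonal sign functions to classification error $1/4$ requires $\Omega(H^{1/3})$ statistical queries of tolerance $H^{-1/3}$. The sign of a predictor with squared risk at most $1/4$ has classification error at most $1/4$, which proves the claim.

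(b) Consider a system of $d$ subsets of a finite universe, together with an integer $m$. By the reduction of Feige~\cite{feige}, it is NP-hard to distinguish the case in which some $m$ sets cover the universe from the case in which any $m$ sets cover at most three quarters of it. With probability $1/2$, let $X=0$ and $Y=1$. Otherwise let $Y=0$, and let $X$ indicate the sets containing a uniformly random element.

If $\T$ is a cover, then $Y=\one\{X_\T=0\}$. This function is $K(\cdot,0)$ for the Kronecker kernel, and it has norm one. If instead $\U$ leaves a fraction $a\ge1/4$ uncovered, the event $X_\U=0$ contributes $a/(2+2a)\ge1/10$ to $\Q(\U)$. We can sample this distribution and compute $\Q(\U)$ in polynomial time. The proposed algorithm would thus distinguish the two cases with one-sided error.

(c) Approximating $\one\{x=0\}$ on $\{0,1\}^m$ to within $1/3$ requires degree $\Omega(\sqrt m)$~\cite{ns}. By linear programming duality~\cite{bivw}, there are distributions $P_0$ and $P_1$ on $\{0,1\}^m$ whose marginals agree up to order $\Omega(\sqrt m)$, with $P_1(0)-P_0(0)\ge2/3$. Let $Y$ be uniform on $\{0,1\}$, and draw $X$ from $P_Y$. The function $f(x)=\one\{x=0\}$ has norm one for the Kronecker kernel, and
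\[
\E(Y-f(X))^2=\tfrac12\bigl(1-P_1(0)+P_0(0)\bigr)\le\tfrac16=\var(Y)-\tfrac1{12}.
\]
Yet every box of order up to $\Omega(\sqrt m)$ is independent of $Y$. \qed

\end{document}
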